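# Optimal acceleration of totally asynchronous iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a totally asynchronous iteration, every processor applies a fixed map to the information it last received. It does not wait, measure delays, or know a bound on them. We study how fast such iterations can minimize an average of $n$ smooth convex functions with condition number $\kappa$. We give a proximal momentum method with constant coefficients that reaches accuracy $\varepsilon$ in $O(\min\{\kappa,\sqrt{n\kappa}\}\ln(1/\varepsilon))$ epochs under every delay sequence, without diagonal dominance. We prove that this order is optimal among linear iterations, whatever their memory and local computation. For symmetric gradient iterations, the same limit holds even in runs without delays. For convex problems with delays of order $k^b$, $b<1$, a variant converges as $O(n/k^{2-2b})$ without knowing $b$.

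## I. Introduction

Waiting for slow processors can dominate the running time of a distributed algorithm. The totally asynchronous model of Bertsekas and Tsitsiklis [1] removes all waiting. Messages may be late, repeated, or out of order, provided that old information eventually leaves the system. The classical convergence conditions are restrictive, however. For coordinate iterations they amount to diagonal dominance [1], [2].

Wu, Magnússon, Feyzmahdavian, and Johansson [3] analyzed the proximal incremental aggregated gradient method (PIAG) and asynchronous block-coordinate descent under delays of order $k^b$. For convex problems and $b<1$, they obtained the rate $O(1/k^{1-b})$ for PIAG. Their step-sizes require the delay bound, and those of [4] require measured delays. Their optimality argument concerns these two recursions and leaves open what other iterations can achieve.

Some methods need no delay information. DAve-RPG [5] converges in $O(\kappa\ln(1/\varepsilon))$ epochs, where an epoch is a period in which all information is renewed. DEGAS [6] is a related randomized coordinate method. Neither is accelerated. The accelerated methods in [7]–[9] are tuned to a delay bound, and the totally asynchronous momentum methods in [10], [11] assume diagonal dominance. One can also pass the state of Nesterov's method [12] around a ring of workers, together with a partial sum of gradients. This costs $O(n\sqrt\kappa\ln(1/\varepsilon))$ epochs.

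This paper shows that the right order is $\min\{\kappa,\sqrt{n\kappa}\}$. The results are as follows.

- We construct a momentum iteration that attains this order on composite problems under total asynchrony. A variant doubles the exponent of the convex rate in [3].
- We prove a matching lower bound for linear iterations, including those that solve local subproblems exactly.
- We prove that a symmetric gradient iteration that beats this order without delays must diverge under some constant delays.

The lower bounds do not apply to methods that use timestamps to wait for a complete round. Such methods can emulate Nesterov's method in $O(\sqrt\kappa\ln(1/\varepsilon))$ epochs. The worst-case cost of using a fixed linear iteration instead is therefore a factor of order $\min\{\sqrt n,\sqrt\kappa\}$.

### Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\rho(\cdot)$ for the spectral radius. A function is $L$-smooth if its gradient is $L$-Lipschitz. The point $\operatorname{prox}_r(x)$ is the minimizer of $r(y)+\frac12\|y-x\|^2$. By convexity,

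$$\ln\frac{1+t}{1-t}\le 2.2\,t,\qquad 0\le t\le \tfrac12. \tag{1}$$

## II. Problem Statement

A master and $n$ workers solve

$$\min_{x\in\mathbb R^d}\ P(x)=\frac1n\sum_{i=1}^n f^{(i)}(x)+r(x),$$

where only worker $i$ has access to $f^{(i)}$.

**Assumption 1.** Each $f^{(i)}$ is convex and $L_i$-smooth with $L_i>0$. The function $r$ is proper, closed, and convex, and $P$ has a minimizer $x^\star$ with value $P^\star$.

**Assumption 2.** For some $\mu>0$ and all $x$, $P(x)-P^\star\ge\frac\mu2\|x-x^\star\|^2$.

Assumption 2 holds if $P$ is $\mu$-strongly convex. Let $L=\frac1n\sum_iL_i$ and $\kappa=L/\mu$, and define

$$\kappa_i=\frac{L_i}{n\mu},\qquad \omega_i=\min\{\kappa_i,\sqrt{\kappa_i}\},\qquad \Gamma=\sum_{i=1}^n\omega_i .$$

Then $\Gamma\le\min\{\kappa,\sqrt{n\kappa}\}$, with equality when the $L_i$ are equal.

### A. Total asynchrony

The state at time $k+1$ uses a message that worker $i$ computed from the state at time $k-\tau_k^{(i)}$, where $0\le\tau_k^{(i)}\le k$. Let $\tau_k=\max_i\tau_k^{(i)}$. The delays are *totally asynchronous* if $k-\tau_k\to\infty$, which we assume throughout.

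As in [1], [5], we measure time in epochs. Let $k_0=0$, and let $k_{m+1}$ be the smallest integer greater than $k_m$ such that

$$k-\tau_k\ge k_m\quad\text{for all }k\ge k_{m+1}-1 .$$

The number of completed epochs is $E(k)=\max\{m:k_m\le k\}$. It tends to infinity, and it equals $k$ when there are no delays.

The delay model of [3] is

$$\tau_k\le ak^b+c,\qquad a\in(0,1),\ b\in[0,1],\ c\ge0 . \tag{2}$$

Put $\phi(k)=k^{1-b}$ for $b<1$ and $\phi(k)=\ln k$ for $b=1$. Appendix C shows that (2) implies

$$E(k)=\Omega(\phi(k)). \tag{3}$$

### B. The averaged momentum method

The parameters are

$$p_i=\frac{\omega_i}{\Gamma},\qquad \alpha_i=\min\{1,\kappa_i^{-1/2}\},\qquad \theta=\min\{1,1/\Gamma\},\qquad \gamma=\frac\theta\mu .$$

A worker $i$ that receives a pair $(x,z)$ computes

$$v=z+\frac\theta2(x-z),\qquad u=v-\frac{\gamma}{np_i}\nabla f^{(i)}\big(x+\alpha_i(v-x)\big), \tag{4}$$

and returns $(x,u)$. The master holds one reply $(x^{(i)},u^{(i)})$ from each worker and sets

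$$z_{k+1}=\operatorname{prox}_{\gamma r}\Big(\sum_i p_iu^{(i)}\Big),\qquad x_{k+1}=(1-\theta)\sum_ip_ix^{(i)}+\theta z_{k+1}. \tag{5}$$

> **Algorithm 1: Averaged momentum**
>
> 1. Choose $x_0=z_0\in\operatorname{dom}r$ and collect one reply (4) from every worker.
> 2. Each worker, on receiving $(x,z)$, computes (4) and sends $(x,u)$ to the master.
> 3. The master, on receiving replies, overwrites the stored ones, computes (5), and sends the new pair to the idle workers.

Averaging the stale iterates is the idea behind DAve-RPG [5]. The two-sequence form is that of Auslender and Teboulle [13]. Extrapolation of order $\sqrt{n/\kappa}$ and weights proportional to $\sqrt{L_i}$ occur in accelerated randomized methods [14]–[16].

The new ingredient is an argument that needs no sampling. The point $x_{k+1}$ contains $x^{(i)}$ with weight about $p_i$. To bound $f^{(i)}(x_{k+1})$, we assign the whole momentum step to this one point. This moves it by a fraction of about $\theta/p_i$, close to where worker $i$ evaluated its gradient. The other stale points enter only through Jensen's inequality, so their age does not matter.

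## III. Main Result

### A. Problems with quadratic growth

Let $V_k=P(x_k)-P^\star+\frac\mu2\|z_k-x^\star\|^2$.

**Theorem 1.** Under Assumptions 1–2, Algorithm 1 satisfies

$$V_{k+1}\le\Big(1-\frac\theta2\Big)\sum_{i=1}^np_iV_{k-\tau_k^{(i)}} \tag{6}$$

for every delay sequence. Consequently:

(i) $V_k\le(1-\theta/2)^{E(k)}V_0$.

(ii) If $\tau_k+1\le\Delta$ and $\sum_i\omega_i(\tau_k^{(i)}+1)\le\Delta$ for all $k$, then $V_k\le e^{-k/(4\Delta)}V_0$.

*Proof:* See Appendix A.

Thus $\lceil 2\max\{1,\Gamma\}\ln(1/\varepsilon)\rceil$ epochs reduce $V_k$ by a factor $\varepsilon$. For $\kappa\ge n$, this improves the bound of [5] by a factor of order $\sqrt{\kappa/n}$ and that of the ring by $\sqrt n$.

### B. Convex problems

Without Assumption 2, we add a scalar weight $w$ to the state, starting from $w_0=0$ and $x_0=z_0\in\operatorname{dom}r$. For this variant, let

$$p_i=\frac{L_i+L}{2nL},\qquad \alpha(w)=\min\Big\{1,\sqrt{\frac{n}{Lw}}\Big\},\qquad \alpha(0)=1.$$

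Worker $i$ returns the triple $(x^{(i)},z^{(i)},w^{(i)})$ that it received, together with

$$g^{(i)}=\nabla f^{(i)}\big(x^{(i)}+\alpha(w^{(i)})(z^{(i)}-x^{(i)})\big).$$

The master computes

$$\begin{aligned}
\gamma_k&=\min_i\frac1{2L\alpha(w^{(i)})},\qquad w_{k+1}=\gamma_k+\sum_ip_iw^{(i)},\\
z_{k+1}&=\operatorname{prox}_{\gamma_kr}\Big(\sum_ip_iz^{(i)}-\frac{\gamma_k}n\sum_ig^{(i)}\Big),\\
x_{k+1}&=\frac{1}{w_{k+1}}\Big(\gamma_kz_{k+1}+\sum_ip_iw^{(i)}x^{(i)}\Big).
\end{aligned} \tag{7}$$

**Theorem 2.** Under Assumption 1, the iterates (7) satisfy, for every delay sequence and all $k\ge1$,

$$P(x_k)-P^\star\le L\|x_0-x^\star\|^2\min\Big\{\frac1{E(k)},\frac{18n}{E(k)^2}\Big\}.$$

*Proof:* See Appendix B.

Table I combines the two theorems with (3). Neither of our methods uses $a$, $b$, or $c$. We do not claim that the factor $n$ in Theorem 2 is optimal.

**Table I.** Delay growth and objective error.

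| delay bound | convex, PIAG [3] | convex, Theorem 2 | quadratic growth, Theorem 1 |
|---|---|---|---|
| (2) with $b<1$ | $O(1/k^{1-b})$ | $O(n/k^{2-2b})$ | $O(e^{-\Omega(\theta k^{1-b})})$ |
| (2) with $b=1$ | $O(1/\ln k)$ | $O(n/\ln^2k)$ | $O(k^{-\Omega(\theta)})$ |
| none | not covered | $O(n/E(k)^2)$ | $O(e^{-\theta E(k)/2})$ |

### C. Optimal convergence rate

A *quadratic instance* has $r=0$ and $f^{(i)}(x)=\frac12x^TH_ix-h_i^Tx$, where $0\preceq H_i\preceq L_iI$ and $\bar H=\frac1n\sum_iH_i\succeq\mu I$.

Consider a state $s=(s^{(0)},\dots,s^{(n)})$ whose blocks are finite lists of vectors in $\mathbb R^d$. Block $0$ belongs to the master and block $i$ to worker $i$. We call a method a *linear iteration* if on quadratic instances it has the form

$$\begin{aligned}
s_{k+1}^{(i)}&=A_i(H_i)s_k^{(i)}+B_i(H_i)s_{k-\tau_k^{(i)}}+N_i(H_i)h_i,\qquad i\in[n],\\
s_{k+1}^{(0)}&=A_0s_k^{(0)}+\sum_iD_is_{k+1}^{(i)},\qquad x_k=Zs_k .
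\end{aligned} \tag{8}$$

The matrices $A_0$, $D_i$, and $Z$ are constant. The maps $A_i$, $B_i$, and $N_i$ are arbitrary matrix-valued functions of a scalar. They act on a Hessian by $\Phi(H)=\sum_\lambda\Phi(\lambda)\otimes\Pi_\lambda$, where $\Pi_\lambda$ are the spectral projections of $H$. All coefficients may depend on $n$, $\mu$, and the $L_i$.

This form allows gradient tables, momentum, dual variables, repeated local steps, exact proximal steps, and communication between workers. It includes constant-step PIAG, DAve-RPG with a fixed number of local steps, the ring, and Algorithm 1.

The iteration has *epoch factor* $q\in(0,1)$ on an instance if there are a state $s^\star$ with $Zs^\star=x^\star$ and a constant $C$ such that

$$\|s_k-s^\star\|\le Cq^{E(k)}\|s_0-s^\star\| \tag{9}$$

for all $s_0$, all $k$, and all totally asynchronous delays. The constant $C$ may depend on the instance.

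Algorithm 1 has epoch factor $\sqrt{1-\theta/2}\le1-\theta/4$. Indeed, $V_k$ is a positive definite quadratic form in the master's error, and each reply is an affine function of a master state at most one epoch old.

**Theorem 3.** Let $n\ge2$ and $\Gamma'=\Gamma-\max_i\omega_i$. If a linear iteration has epoch factor $q$ on every quadratic instance with $d=2$, then

$$q\ge1-\frac{40}{\Gamma'} .$$

In particular, if the $L_i$ are equal, then $q\ge1-80/\min\{\kappa,\sqrt{n\kappa}\}$.

The largest $\omega_i$ must be omitted because (8) allows proximal steps. The worker with this weight can act as the master in Algorithm 1 and treat $f^{(i)}/n$ as the regularizer. An update then takes two epochs, which gives $q\le1-\frac18\min\{1,1/\Gamma'\}$. So Theorem 3 is tight up to a constant for all $L_1,\dots,L_n$.

The proof of Theorem 3 uses long epochs and out-of-order messages. For a narrower class, constant delays suffice. A *symmetric gradient iteration* has, for $d=1$, the form

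$$s_{k+1}=Fs_k+\frac1n\sum_i\Big(Gs_{k-\tau_k^{(i)}}+N\nabla f^{(i)}\big(Ys_{k-\tau_k^{(i)}}\big)\Big),\qquad x_k=Zs_k. \tag{10}$$

The matrices are constant and of any finite size, and the gradient is applied entrywise. Algorithm 1 has this form when $r=0$ and the $L_i$ are equal.

**Theorem 4.** Let $n\ge2$ and $L_i=L$ for all $i$. Consider scalar quadratic instances with every $H_i\in[\mu,L]$. Suppose that each has a state $s^\star$ with $Zs^\star=x^\star$ such that (10), run without delays, satisfies $\|s_k-s^\star\|=O(q^k)$ for every $s_0$. If

$$0<q<1-\frac{17}{\min\{\kappa,\sqrt{n\kappa}\}},$$

then $\{s_k\}$ is unbounded for some such instance, some $s_0$, and some constant delays $\tau_k^{(i)}=\min\{k,\tau^{(i)}\}$.

*Proof:* See Appendix E.

#### 1) Proof of Theorem 3

The delays can choose the sign of the contribution of each path through the workers. So the contributions must be small in absolute value. On the other hand, every path visits some group of workers rarely, and it cannot resolve a small change in that group's data.

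The first step is the following lemma, proved in Appendix D. The growth rate of the sum in part (ii) is known as the 1-radius, and its link with Minkowski sums is due to Protasov [17]. The second step adapts ideas from lower bounds for serial finite-sum methods [18], [19].

**Lemma 1.** Suppose that (9) holds on an instance. Then $\rho(A_0)<1$ and $\rho(A_i(H_i))<1$ for all $i$. Let $J_iu$ be the state with $u$ in block $i$, with $(I-A_0)^{-1}D_iu$ in block $0$, and with zeros elsewhere. Define

$$K_i=J_i(I-A_i(H_i))^{-1}B_i(H_i),\qquad R_i=J_i(I-A_i(H_i))^{-1}N_i(H_i).$$

Put $K=\sum_iK_i$, and $K_\pi=K_{\pi_1}\cdots K_{\pi_T}$ for a path $\pi\in[n]^T$. Then:

(i) $I-K$ is invertible and $s^\star=(I-K)^{-1}\sum_iR_ih_i$.

(ii) $\Sigma_T:=\sum_{\pi\in[n]^T}\|K_\pi\|=O(q^T)$.

We may assume that $\Gamma'>40$.

*Groups.* For $\mathcal I\subseteq[n]$, write $\kappa(\mathcal I)=\sum_{i\in\mathcal I}\kappa_i$. Let each worker with $\kappa_i\ge8$ form its own group. Pack the others greedily into groups with $8\le\kappa(\mathcal I)<16$, leaving a remainder of total less than $8$. Let $\mathcal I_0$ be a group with the largest total, and call the others $\mathcal I_1,\dots,\mathcal I_\nu$. Put

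$$S=\sum_{g=1}^\nu\sqrt{\kappa(\mathcal I_g)} .$$

Each group satisfies $\sum_{i\in\mathcal I}\omega_i\le4\sqrt{\kappa(\mathcal I)}$. The group $\mathcal I_0$ contributes at most $16+\max_i\omega_i$ to $\Gamma$, and the remainder at most $8$. Hence $\Gamma'\le4S+24$, which gives $\nu\ge1$ and $S\ge\Gamma'/10$.

*Instances.* Let $\Pi(\varphi)$ be the orthogonal projection onto $(\cos\varphi,\sin\varphi)$. For $g\in[\nu]$ and $|\varphi|\le\pi/2$, set

$$H_i=L_i\Pi(\varphi)\ \text{ for }i\in\mathcal I_g,\qquad H_i=L_i\Pi(0)\ \text{ otherwise}.$$

Then

$$\bar H\succeq\mu\kappa(\mathcal I_g)\big(\Pi(\varphi)+\Pi(0)\big)\succeq\mu\kappa(\mathcal I_g)(1-\cos\varphi)I\succeq\tfrac12\mu\kappa(\mathcal I_g)\sin^2\!\varphi\;I .$$

Call $(g,\varphi)$ *admissible* if $\sin^2\varphi\ge\epsilon_g:=2/\kappa(\mathcal I_g)$. Note that $\epsilon_g\le1/4$. Admissible pairs give quadratic instances, so Lemma 1 applies to them.

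Each $H_i$ has spectrum $\{0,L_i\}$ for every $\varphi$. So $K_i$ and $R_i$ are defined for all $\varphi$. They are affine in $\Pi(\varphi)$ for $i\in\mathcal I_g$ and constant otherwise. At $\varphi=0$ they do not depend on $g$, and we mark these values by a superscript $0$.

Take all $h_i$ equal. For admissible $\varphi$, Lemma 1(i) gives $\bar HZ(I-K)^{-1}\sum_iR_i=I$. Therefore

$$\bar HZ\operatorname{adj}(I-K)\sum_iR_i=\det(I-K)\,I .$$

Both sides are trigonometric polynomials in $\varphi$, so the identity also holds at $\varphi=0$. There $\bar H$ is singular, and hence $\det(I-K^0)=0$. It follows that

$$1\le\|(K^0)^T\|\le\sum_{\pi\in[n]^T}\|K_\pi^0\|, \tag{11}$$

where $(K^0)^T$ denotes the $T$th power.

*Extrapolation.* Let $\delta_g=\lfloor T\sqrt{\kappa(\mathcal I_g)}/S\rfloor$. Every path $\pi\in[n]^T$ has at most $\delta_g$ entries in $\mathcal I_g$ for some $g\in[\nu]$, since otherwise it would have more than $T$ entries. For this $g$,

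$$\tfrac12\big(K_\pi(g,\varphi)+K_\pi(g,-\varphi)\big)$$

is a polynomial of degree at most $\delta_g$ in $\sin^2\varphi$. Its value at zero is $K_\pi^0$.

Express this value by Lagrange interpolation at the $\delta_g+1$ Chebyshev extremal points of $[\epsilon_g,1]$, using any single point if $\delta_g=0$. The nodes and weights do not depend on $\pi$. The weights alternate in sign, so their absolute values sum to the Chebyshev polynomial of degree $\delta_g$ evaluated at $(1+\epsilon_g)/(1-\epsilon_g)$. By (1), this is at most

$$\Big(\frac{1+\sqrt{\epsilon_g}}{1-\sqrt{\epsilon_g}}\Big)^{\delta_g}\le e^{2.2\sqrt2\,T/S}\le e^{3.2T/S}.$$

Summing over paths and using (11), we obtain

$$1\le\nu\,e^{3.2T/S}\max_{(g,\varphi)\text{ admissible}}\Sigma_T(g,\varphi). \tag{12}$$

Fix $\bar q>q$. By Lemma 1(ii) and continuity, every admissible pair has a neighborhood on which $\Sigma_T<\bar q^{\,T}$ for some $T$. The admissible set is compact, so finitely many neighborhoods cover it. Since $\Sigma_{T+T'}\le\Sigma_T\Sigma_{T'}$, the maximum in (12) is at most $\bar q^{\,T}$ whenever $T$ is a common multiple of their exponents.

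Letting $T\to\infty$ and then $\bar q\downarrow q$ gives

$$q\ge e^{-3.2/S}\ge1-32/\Gamma'.$$

For equal $L_i$ we have $\Gamma'\ge\Gamma/2$, which gives the last claim. ∎

## IV. Examples

The following two examples are analytical consequences of Theorem 1.

### A. One slow worker

Let $L_i=L$ and $\kappa\ge n$, and let $k$ count clock ticks. Suppose that at each tick one worker has delay at most $\tau$ and the others have none. Theorem 1(ii) applies with

$$\Delta=\sqrt{\kappa/n}\,(n+\tau).$$

The corresponding time constant for Nesterov's method with waiting has order $\sqrt\kappa\,(1+\tau)$. For $\tau\ge n$, the bound for Algorithm 1 is smaller by a factor of order $\sqrt n$. The algorithm knows neither $\tau$ nor which worker is slow.

### B. Linear systems without diagonal dominance

Consider $Hx=h$ with $H\succeq\mu I$, where worker $i$ holds the $i$th block row. Let $U_i$ be the projection onto the $i$th coordinate block, and let $H_{ii}$ be the $i$th diagonal block of $H$. Apply Algorithm 1 to

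$$f^{(i)}(\xi)=\frac n2\|U_i(H^{1/2}\xi-h)\|^2 .$$

Here $L_i=n\|H_{ii}\|$, and the average has Hessian $H$. In the variable $x=H^{-1/2}\xi$, the term $\frac1n\nabla f^{(i)}$ in (4) becomes the block residual $U_i(Hy-h)$ at the query point $y$. So no square root is computed.

Theorem 1 now gives geometric decay of $\|Hx_k-h\|^2$ per epoch, with

$$\Gamma=\sum_i\sqrt{\|H_{ii}\|/\mu}.$$

This holds for every symmetric positive definite $H$. It does not conflict with [2], because the workers return full copies of the iterate they used.

## V. Conclusion

Momentum with fixed coefficients is compatible with total asynchrony on general convex sums. For equal smoothness constants, the best linear iteration needs order $\min\{\kappa,\sqrt{n\kappa}\}$ epochs per digit of accuracy, and Algorithm 1 attains this order. Acceleration is therefore available exactly when the condition number is large compared with the number of workers. We have not settled the block-coordinate case beyond quadratics, or whether the bound on the delay-free rate in Theorem 4 extends to all totally asynchronous iterations of the form (8).

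## Appendix

### A. Proof of Theorem 1

Both upper bounds follow from one inequality.

**Lemma 2.** Let Assumption 1 hold. Let $\gamma>0$, $\beta_i\ge0$, $\alpha_i\in(0,1]$, and $p_i>0$ with $\sum_ip_i=1$ satisfy

$$\gamma(1-\alpha_i)\le\alpha_i\beta_i,\qquad \gamma\alpha_iL_i\le np_i . \tag{13}$$

For any $x^{(i)}\in\operatorname{dom}r$ and $v^{(i)}\in\mathbb R^d$, put $y^{(i)}=(1-\alpha_i)x^{(i)}+\alpha_iv^{(i)}$ and $\beta=\gamma+\sum_i\beta_i$. Define

$$z^+=\operatorname{prox}_{\gamma r}\Big(\sum_ip_iv^{(i)}-\frac\gamma n\sum_i\nabla f^{(i)}(y^{(i)})\Big),\qquad x^+=\frac{\gamma z^++\sum_i\beta_ix^{(i)}}\beta .$$

Then $x^+\in\operatorname{dom}r$ and

$$\beta(P(x^+)-P^\star)+\frac12\|z^+-x^\star\|^2\le\sum_i\Big(\beta_i(P(x^{(i)})-P^\star)+\frac{p_i}2\|v^{(i)}-x^\star\|^2\Big).$$

*Proof:* The point $x^+$ is a convex combination of points in $\operatorname{dom}r$.

Fix $i$, and let $\ell_i\le f^{(i)}$ be the linearization of $f^{(i)}$ at $y^{(i)}$. Put $\bar y=(1-\alpha_i)x^{(i)}+\alpha_iz^+$ and $\eta=\gamma(1-\alpha_i)/\alpha_i$. By (13), $\eta\le\beta_i$. The coefficients on the right of

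$$\beta x^+=\frac\gamma{\alpha_i}\bar y+(\beta_i-\eta)x^{(i)}+\sum_{j\ne i}\beta_jx^{(j)}$$

are therefore nonnegative, and they sum to $\beta$. Convexity gives

$$\beta f^{(i)}(x^+)\le\frac\gamma{\alpha_i}f^{(i)}(\bar y)-\eta f^{(i)}(x^{(i)})+\sum_j\beta_jf^{(i)}(x^{(j)}).$$

Since $\bar y-y^{(i)}=\alpha_i(z^+-v^{(i)})$, smoothness and $\ell_i\le f^{(i)}$ give

$$f^{(i)}(\bar y)\le(1-\alpha_i)f^{(i)}(x^{(i)})+\alpha_i\ell_i(z^+)+\frac{L_i\alpha_i^2}2\|z^+-v^{(i)}\|^2 .$$

Combining these inequalities with the second condition in (13), we get

$$\beta f^{(i)}(x^+)\le\sum_j\beta_jf^{(i)}(x^{(j)})+\gamma\ell_i(z^+)+\frac{np_i}2\|z^+-v^{(i)}\|^2 .$$

Average over $i$ and add $\beta r(x^+)\le\gamma r(z^+)+\sum_j\beta_jr(x^{(j)})$. This yields

$$\beta P(x^+)\le\sum_j\beta_jP(x^{(j)})+\Psi(z^+),$$

where

$$\Psi(z)=\frac\gamma n\sum_i\ell_i(z)+\gamma r(z)+\sum_i\frac{p_i}2\|z-v^{(i)}\|^2 .$$

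The function $\Psi$ is $1$-strongly convex and is minimized at $z^+$. Hence

$$\Psi(z^+)+\frac12\|z^+-x^\star\|^2\le\Psi(x^\star)\le\gamma P^\star+\sum_i\frac{p_i}2\|v^{(i)}-x^\star\|^2 .$$

Substituting this bound and subtracting $\beta P^\star$ proves the lemma. ∎

For Algorithm 1, take $\beta_i=(1-\theta)p_i/\mu$, so that $\beta=1/\mu$. The second condition in (13) reads $\theta\omega_i\le p_i$, which holds because $\theta\le1/\Gamma$.

The first condition is trivial if $\alpha_i=1$. Otherwise $\omega_i=1/\alpha_i>1$, so $\theta=1/\Gamma=\alpha_ip_i$. The condition then reads $\theta\le\alpha_i$, which holds because $p_i\le1$.

If worker $i$ used the pair $(x_j,z_j)$, then convexity and Assumption 2 give

$$\frac\mu2\|v^{(i)}-x^\star\|^2\le\Big(1-\frac\theta2\Big)\frac\mu2\|z_j-x^\star\|^2+\frac\theta2(P(x_j)-P^\star).$$

Inserting this into Lemma 2, multiplied by $\mu$, proves (6).

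By (6), $V_k\le V_0$ for all $k$. Induction on $m$ then gives $V_k\le(1-\theta/2)^mV_0$ for all $k\ge k_m$, which is (i).

For (ii), the hypotheses imply $\sum_ip_i(\tau_k^{(i)}+1)\le\theta\Delta$. Since $e^t\le1+2t$ on $[0,1]$,

$$\Big(1-\frac\theta2\Big)\sum_ip_ie^{(\tau_k^{(i)}+1)/(4\Delta)}\le\Big(1-\frac\theta2\Big)\Big(1+\frac\theta2\Big)\le1 .$$

The claim follows from (6) by induction on $k$. ∎

### B. Proof of Theorem 2

Apply Lemma 2 with $\gamma=\gamma_k$, $\beta_i=p_iw^{(i)}$, $\alpha_i=\alpha(w^{(i)})$, and $v^{(i)}=z^{(i)}$. We have $\gamma_k\alpha_iL_i\le L_i/(2L)\le np_i$. If $\alpha_i<1$, then $w^{(i)}=n/(L\alpha_i^2)$, and $p_i\ge1/(2n)$ gives

$$\alpha_i\beta_i\ge\frac1{2L\alpha_i}\ge\gamma_k .$$

So (13) holds. By induction on $k$,

$$w_k(P(x_k)-P^\star)+\frac12\|z_k-x^\star\|^2\le\frac12\|x_0-x^\star\|^2. \tag{14}$$

Define $u_0=0$ and $u_{m+1}=u_m+\frac12\max\{1,\sqrt{u_m/n}\}$. By (7) and induction on $m$, $Lw_k\ge u_m$ for all $k\ge k_m$.

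Clearly $u_m\ge m/2$. Also $u_m\ge m^2/(36n)$. This holds for $m=1$, and if it holds for some $m\ge1$, then

$$u_{m+1}\ge\frac{m^2+3m}{36n}\ge\frac{(m+1)^2}{36n}.$$

Inserting both bounds into (14) proves the theorem. ∎

### C. Proof of (3)

Note that $k_1=1$. Let $m\ge1$, and suppose that $k\ge1$ satisfies $k-\tau_k<k_m$. Since $k^b\le k$, (2) gives $k<(k_m+c)/(1-a)$. Using (2) again,

$$k<k_m+a\Big(\frac{k_m+c}{1-a}\Big)^b+c .$$

Hence $k_{m+1}-k_m\le C_0k_m^b$, where $C_0=a\big(\frac{1+c}{1-a}\big)^b+c+2$. Because $\phi'(t)\le t^{-b}$, we get $\phi(k_{m+1})-\phi(k_m)\le C_0$. Summing gives $\phi(k)\le1+C_0E(k)$. ∎

### D. Proof of Lemma 1

Taking $s_0=s^\star$ in (9) shows that $s^\star$ is a fixed point. The error $e_k=s_k-s^\star$ thus obeys

$$e_{k+1}=Ae_k+\sum_iM_ie_{k-\tau_k^{(i)}}$$

for suitable matrices $M_i$. Here $A$ is block triangular with diagonal blocks $A_0$ and $A_i(H_i)$.

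Put $M=\sum_iM_i$ and $W=A+M$. The run without delays shows that $\rho(W)\le q<1$. In every run $e_1=We_0$, so $e_1-e_0=(W-I)e_0$ can be made equal to any real vector.

*Stability of $A$.* Suppose that $\psi^*A=\zeta\psi^*$ with $\psi\ne0$ and $|\zeta|\ge1$. Then $\psi^*M\ne0$, since otherwise $\zeta$ would be an eigenvalue of $W$. Choose $e_0$ with $\psi^*M(e_1-e_0)\ne0$.

For $1\le k\le T$, let all workers read time $\sigma_k\in\{0,1\}$, and use no delays afterwards. Compared with the choice $\sigma\equiv0$, the value of $\psi^*e_{T+1}$ changes by

$$\psi^*M(e_1-e_0)\sum_{k=1}^T\sigma_k\zeta^{T-k}.$$

Selecting terms by the sign of their real or imaginary parts makes the sum at least $T/4$ in modulus. For large $T$ this contradicts (9). Hence $\rho(A)<1$.

Solving (8) with the delayed arguments held fixed shows that $K_i=(I-A)^{-1}M_i$ and $s^\star=Ks^\star+\sum_iR_ih_i$. Since $I-K=(I-A)^{-1}(I-W)$ is invertible, (i) follows.

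*Path sums.* Define finite sets by the Minkowski sums

$$\mathcal S_0=\{e_0,e_1\},\qquad\mathcal S_{t+1}=\sum_iK_i\mathcal S_t .$$

We build a run in phases, with phase $0$ consisting of times $0$ and $1$. In phase $t+1$, go through all $n$-tuples $(j_1,\dots,j_n)$ of times in phase $t$. For each tuple, let worker $i$ read time $j_i$ for many consecutive steps. Since $\rho(A)<1$, the error approaches $\sum_iK_ie_{j_i}$. After phase $T$, use no delays.

By induction, the phases can be made long enough that every point of $\mathcal S_T$ is arbitrarily close to an error in phase $T$. All states from phase $t+1$ onward read only times from phase $t$ onward. So $E(k)\ge T$ in phase $T$. By (9), every point of

$$\mathcal S_T=\Big\{\sum_{\pi\in[n]^T}K_\pi e_{\sigma(\pi)}\ :\ \sigma:[n]^T\to\{0,1\}\Big\}$$

has norm at most $Cq^T\|e_0\|$.

Choose $\sigma$ first to maximize and then to minimize coordinate $j$. Subtracting the two points gives

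$$\sum_\pi\big|[K_\pi(e_1-e_0)]_j\big|\le2Cq^T\|e_0\| .$$

Let $e_1-e_0$ range over the standard basis and sum over $j$ to obtain (ii). ∎

### E. Proof of Theorem 4

For a nonzero polynomial $Q$, let $\mathsf m(Q)$ be the mean of $\ln|Q|$ over the unit torus. We use three standard facts.

- *Jensen's formula.* If $Q$ is univariate and $Q(0)=1$, then $\mathsf m(Q)\ge0$. Equality holds exactly when $Q$ has no zero in the open unit disc.
- *Lawton's theorem* [20], in a special case. For a nonzero polynomial $Q$ in three variables, $\mathsf m(Q(z,z^j,z^{j^2}))\to\mathsf m(Q)$ as $j\to\infty$.
- *Vesentini's theorem* [21]. The logarithm of the spectral radius of a holomorphic matrix function is subharmonic.

Suppose that all runs with constant delays are bounded. The hypothesis on $q$ implies $\kappa>17$.

Put $B=NY$ and $W(\lambda)=F+G+\lambda B$. Taking all $H_i=\lambda\in[\mu,L]$ and $h_i=1$ gives

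$$\rho(W(\lambda))\le q,\qquad -Z(I-W(\lambda))^{-1}N\mathbf 1=1/\lambda .$$

The second relation is an identity of rational functions. Its pole at zero shows that $I-W(0)$ is singular, so $\rho(W(0))\ge1$.

Let

$$t=\frac1n\Big\lceil\frac{4n}{\kappa-1}\Big\rceil\le\frac{\lceil n/4\rceil}{n}\le\frac12 .$$

Give $(1-t)n$ workers curvature $\mu$ and delay $j-1$. Give the others curvature $L$ and delay $j^2-1$. Define

$$\mathcal M(z_0,z_1,z_2)=I-z_0F-(1-t)z_1(G+\mu B)-tz_2(G+LB),\qquad Q=\det\mathcal M .$$

The errors $e_k=s_k-s^\star$ are bounded. For $|z|<1$, the recursion therefore gives

$$\mathcal M(z,z^j,z^{j^2})\sum_{k\ge0}(e_k-e_0)z^k=\frac z{1-z}\big(W(\mu+t(L-\mu))-I\big)e_0 .$$

For $z\ne0$, the right side spans the whole space as $e_0$ varies. Also $Q(0)=1$. Thus $Q(z,z^j,z^{j^2})$ has no zero in the open disc, for any $j$. Jensen's formula and Lawton's theorem give $\mathsf m(Q)=0$.

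We claim that $Q$ has no zero in the open unit polydisc. Suppose that $Q(z\zeta)=0$ with $|z|<1$ and $\max_l|\zeta_l|\le1$. By continuity of zeros, the polynomial $z\mapsto Q(z\zeta')$ has a zero in the open disc for all $\zeta'$ near $\zeta$. Average Jensen's formula over all $\zeta'$ with $|\zeta'_l|=|\zeta_l|$. This shows that $\ln|Q|$ has positive mean on the torus with these radii. The mean is nondecreasing in each radius, which contradicts $\mathsf m(Q)=0$.

For $|\xi|\le1$ and $|z|<(1-t)/(1+t)$, the point $\big(z,\ z\frac{1-t\xi}{1-t},\ z\xi\big)$ lies in the open polydisc. At this point $\mathcal M=I-zW(\mu+t(L-\mu)\xi)$. Consider the subharmonic function

$$u(\xi)=\ln\rho\big(W(\mu+t(L-\mu)\xi)\big),$$

and put $\epsilon=1/(t(\kappa-1))\le1/4$. We have shown that

$$u\le\ln\frac{1+t}{1-t}\ \text{ for }|\xi|\le1,\qquad u\le\ln q\ \text{ on }[0,1],\qquad u(-\epsilon)\ge0 .$$

In the unit disc slit along $[0,1]$, the harmonic measure of the circle seen from $-\epsilon$ is $\chi=\frac4\pi\arctan\sqrt\epsilon$. This follows by mapping the slit disc to a half-disc with the square root. The maximum principle gives

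$$0\le\chi\ln\frac{1+t}{1-t}+(1-\chi)\ln q .$$

Since $\epsilon\le1/4$, we have $\chi/(1-\chi)\le3.12\sqrt\epsilon$. Using (1) and $\kappa>17$,

$$\ln\frac1q\le7\sqrt{\frac t{\kappa-1}}\le7\sqrt{\frac1{n(\kappa-1)}+\frac4{(\kappa-1)^2}}\le\frac{17}{\min\{\kappa,\sqrt{n\kappa}\}} .$$

As $1-q\le\ln(1/q)$, this contradicts the hypothesis on $q$. ∎
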